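# How Much Data Bias Can the Reject Option Undo?

Claude

*Autonomous unpublished manuscript*

## Abstract

Equal opportunity constraints can undo severe under-representation and label bias when the true labels have i.i.d. noise (Blum & Stangl [1]) or Massart noise (Sharma & Deshpande [10]). To reach arbitrary data distributions, Sharma & Deshpande propose a reject option and a robustness assumption. We determine how far recovery with a reject option can go.

We ask for a reject option classifier, learned from biased data, whose true risk is at most the true error of the best equal opportunity classifier in a given class. For arbitrary distributions and hypothesis classes, we find the exact range of biases for which this is possible. Our lower bounds hold against every learner. If negatives are never dropped, the range matches the Massart case, with the rejection penalty in place of the noise rate. Extreme under-representation of negatives, however, cannot be undone, and the range shrinks further if the output must itself be fair. We also find the exact range under equal base rates, and the optimal approximation ratio of fair learners under any amount of under-representation.

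## 1 Introduction

When training data misrepresent a group, a fairness constraint can improve accuracy on the true population. Blum & Stangl [1] prove this in a model that drops examples from an underprivileged group and flips some of its positive labels. Under two linear inequalities on the bias parameters, equal opportunity constraints recover the Bayes optimal classifier. If the group is small enough, the inequalities hold for every bias.

Sharma & Deshpande [10] show that the same inequalities suffice under Massart noise of rate $\delta$. They then suggest that a reject option with penalty $\delta$ can stand in for the noise assumption, and that a robustness assumption can handle arbitrary hypothesis classes. In both extensions, the stated recovery region includes arbitrarily severe under-representation. It is natural to ask what *any* method can achieve in this generality.

We answer this by allowing the learner to reject at penalty $\delta$ and comparing it with the best fair classifier that does not reject. Under Massart noise of rate below $\delta$, matching this benchmark amounts to exact recovery. For general distributions, the benchmark needs no margin, no robustness, and no assumption that the most accurate classifier is fair. Our main observation is that equal opportunity aligns the two groups by true positive rate. This reduces every distribution and class to a family of problems with one point per group, which we solve exactly. The results are organized as follows.

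- Section 3 sets up the problem. It also gives two examples showing that the reject option and robustness theorems of [10] do not hold as stated.
- Section 4 gives a necessary and sufficient condition for recovery (Theorem 1), and a second one for learners with fair outputs (Theorem 2).
- Section 5 gives the exact condition under equal base rates (Theorem 3). Its lower bound holds even when the optimal classifier is fair and robust.
- Section 6 quantifies the loss outside the recovery region (Theorem 4), including the case without a reject option.
- Section 7 derives exact time horizons for repeated under-representation (Corollary 5).

## 2 Related Work

The closest works are [1] and [10], from which we take the bias model and the invariance of true positive rates. The idea of replacing Massart noise by rejection in this model is due to [10]. Maity et al. [6] characterize when risk minimization under a given parity constraint recovers from subpopulation shift. The necessity statements in these papers concern particular procedures, whereas ours concern all learners. Konstantinov & Lampert [4] prove lower bounds for fair learning under adversarial corruption, which is a different bias model.

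We use several ideas from classification with rejection. The optimal rule for a known distribution is due to Chow [3]. Bousquet & Zhivotovskiy [2] compare a rejecting learner with the best non-rejecting hypothesis, and obtain Massart-like rates on unbiased data without a noise assumption. Our benchmark is the fair analog of theirs. Our construction uses ROC convex hulls [8], abstaining classifiers built from two ROC points [7], and the parametrization of equal opportunity by a common true positive rate, as in [5]. Schreuder & Chzhen [9] study fair abstention on unbiased data. We know of no earlier exact recovery thresholds for arbitrary distributions in the present model.

## 3 Data Bias & Fair Classification with a Reject Option

### 3.1 The Bias Model

Let $(X,A,Y)\sim D$, with discrete features $X$, a group $A\in\{0,1\}$ and a label $Y\in\{0,1\}$. Both groups contain positives. Write $\eta(x,a)=\Pr(Y=1\mid X=x,A=a)$.

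A bias $\theta=(\beta_p,\beta_n,\nu)$ acts only on group $0$. Positives survive with probability $\beta_p$, negatives survive with probability $\beta_n$, and each surviving positive is relabeled $0$ with probability $\nu$. The distribution of the survivors is $\tilde D$. The recovery conditions of [1, 10], for noise rate $\delta$ and group proportion $r$, are

$$
\begin{aligned}
(1-r)(1-2\delta)+r\big((1-\delta)\beta_p(1-2\nu)-\delta\beta_n\big)&>0,\\
(1-r)(1-2\delta)+r\big((1-\delta)\beta_n-\delta\beta_p(1-2\nu)\big)&>0.
\end{aligned}\tag{1}
$$

Fix $r\in(0,1)$, $\alpha,\gamma\in(0,1]$ and $\bar\nu\in[0,1)$. Let $\mathcal H$ be any class of group-aware binary classifiers. An instance $(D,\mathcal H,\theta)$ is *admissible* if

$$
\Pr(A=0\mid Y=1)\le r,\qquad \beta_p\in[\alpha,1],\qquad \beta_n\in[\gamma,1],\qquad \nu\in[0,\bar\nu].
$$

With equal base rates, as assumed in [1, 10], the first condition says that $\Pr(A=0)\le r$.

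### 3.2 Recovery with a Reject Option

A binary classifier is *fair* if it satisfies equal opportunity, that is, its true positive rates (TPRs) in the two groups agree. Let $\mathrm{OPT}$ be the infimum of the error on $D$ over fair finite mixtures of classifiers from $\mathcal H$.

Fix a penalty $\delta\in(0,1/2]$ and put $\kappa=\delta/(1-\delta)$. A randomized classifier $g$ with values in $\{0,1,\bot\}$ has risk

$$
R(g)=\Pr_D(g\ne Y,\ g\ne\bot)+\delta\Pr_D(g=\bot).
$$

We call $g$ *fair* if positives in the two groups receive each of the three outputs at the same rate. When $\delta=1/2$, a coin flip can replace $\bot$, so this case is ordinary randomized classification.

**Definition.** A learner knows $r,\delta,\alpha,\gamma,\bar\nu$ and receives $\tilde D$, $\mathcal H$ and a tolerance $\xi\in(0,1)$. It has *ratio* $C$ if its output satisfies $R(g)\le C\cdot\mathrm{OPT}+\xi$ for every admissible instance and every $\xi$. It *recovers* if it has ratio $1$. It is *fair* if its output is always fair.

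This extends exact recovery. Suppose $D$ has Massart noise of rate $\delta'<\delta$, and its Bayes classifier $h^*$ is fair and lies in $\mathcal H$. At every point, any other decision costs at least $\delta-\delta'$ more than that of $h^*$. A recovering learner therefore has $\Pr(g\ne h^*)\le\xi/(\delta-\delta')$. On any distribution, it rejects with probability at most $(\mathrm{OPT}+\xi)/\delta$.

### 3.3 Fair Classification Alone Does Not Suffice

Let $\tilde h_{EO}$ be the most accurate fair classifier on $\tilde D$. Two theorems of [10] assert that it succeeds on arbitrary distributions. The following examples show that both need further hypotheses. Theorem numbers follow the arXiv version.

**Example 1.** Let $h^{\rm rej}$ be the minimizer of $R$. Theorem 9 of [10] assumes (1) and that $\Pr(h^{\rm rej}=1\mid Y=1,A=a)$ does not depend on $a$. It concludes that $\tilde h_{EO}=h^{\rm rej}$ wherever $h^{\rm rej}\neq\bot$.

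Take $\delta=1/4$, $r=1/10$ and $\theta=(1/2,1/2,1/10)$, which satisfy (1). Group $0$ is one point of mass $0.1$ with $\eta=1/5$. Group $1$ has a point of mass $0.27$ with $\eta=2/3$ and a point of mass $0.63$ with $\eta=0$. The base rates agree, and $h^{\rm rej}$ never outputs $1$, so the assumptions hold.

After the bias, the two points containing positives have unnormalized positive mass $0.189$ and negative mass $0.131$. Hence $\tilde h_{EO}$ labels both of them $1$. But $h^{\rm rej}$ labels all of group $0$ with $0$.

**Example 2.** An optimal classifier in $\mathcal H$ is *$\epsilon$-robust* [10] if it remains optimal under group-wise linear fractional changes of $\eta$ with coefficients within $\epsilon$ of the identity. Theorem 10 of [10] asserts recovery of a fair, $\epsilon$-robust optimum. Its conditions on the bias hold for $\epsilon=0.1$, $r=1/2$ and $\theta=(1/4,1/4,1/20)$.

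Take deterministic labels, base rates $1/2$, and $\mathcal H=\{h,h'\}$. Both classifiers label all positives correctly, so both are fair. Let $h$ err only on negatives of mass $0.05$ in group $1$, and $h'$ only on negatives of mass $0.1$ in group $0$. Then $h$ is optimal. It is $\epsilon$-robust because $0.05(1+2\epsilon)<0.1(1-2\epsilon)$. The bias shrinks the mass $0.1$ to $0.025$, so $\tilde h_{EO}=h'$.

## 4 Recovery for Arbitrary Data Distributions and Hypothesis Classes

### 4.1 Exact Recovery Regions

Define

$$
S=\min_{b\in\{\alpha,1\}} b\big(\gamma(1-\bar\nu)-\bar\nu\big)-\kappa .
$$

**Theorem 1.** *Some learner recovers if and only if*

$$
(1-r)\,\gamma\,(1-\kappa)+rS\ \ge\ 0. \tag{2}
$$

*A single learner, which uses only the parameters $\delta$ and $\gamma$, recovers whenever (2) holds.*

**Theorem 2.** *Some fair learner recovers if and only if*

$$
(1-r)(\gamma-\kappa)+rS\ \ge\ 0. \tag{3}
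$$

*Again, the learner needs only $\delta$ and $\gamma$.*

The proofs are in Appendix A.2. Both lower bounds use one feature value and two hypotheses.

Suppose first that $\gamma=1$, so that positives may be dropped or flipped but negatives are kept. Then both conditions become

$$
(1-r)(1-2\delta)+r\big((1-\delta)\beta_p(1-2\nu)-\delta\big)\ge0\quad\text{for all admissible }\beta_p,\nu.
$$

Up to its boundary, this is (1), whose second inequality is automatic when $\beta_n=1$ and $\delta<1/2$. In this case the reject option fully replaces Massart noise, for every distribution and class, and no learner tolerates more bias.

Once negatives can be dropped, the regions separate. The table shows the survival rates that can be tolerated when $\alpha=1$ and $\bar\nu=0$.

| Setting | Condition | For $\delta=0.4,\ r=0.1$ |
|---|---|---|
| Massart noise [10] | (1) | any $\gamma>0$ |
| Arbitrary $D$ and $\mathcal H$, any learner | $\gamma\ge \dfrac{r\delta}{1-2\delta+r\delta}$ | $\gamma\ge1/6$ |
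| Arbitrary $D$ and $\mathcal H$, fair learner | $\gamma\ge\dfrac{\delta}{1-\delta}$ | $\gamma\ge2/3$ |

The last threshold does not improve as the biased group shrinks. Between the last two thresholds, a learner can match the best fair classifier, but only by being unfair on some instances.

### 4.2 Proof Sketches

In each group, consider the least false positive mass achievable at TPR $\tau$. This is a convex function of $\tau$, and the bias changes its slope by an unknown affine map. A fair classifier uses the same $\tau$ in both groups. Its error is therefore at least an integral over $\tau$ of the cheaper of two local options: predict $1$ in both groups, or predict $0$ in both. It suffices to match this minimum at every $\tau$ (Lemma 6).

The fair learner pools the groups and rejects when the bias could hide the cheaper option (Lemma 7). In effect it runs fair classification twice on the biased data, with false negatives weighted by $\gamma$ and by $\gamma/\kappa$, and rejects between the two resulting TPRs. The unrestricted learner applies Chow's rule to group $1$. It then spends what it saves there to cover its uncertainty about group $0$.

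For the lower bounds, we build two instances with the same biased distribution. The first forces the learner to predict $1$, and in the second that prediction is strictly suboptimal.

## 5 Recovery under Equal Base Rates and Robust Optimal Classifiers

Equal base rates give the learner information about the bias. When $\bar\nu=0$ they determine $\beta_n/\beta_p$, and reweighting restores $\eta$, as observed in [1]. We show that any amount of possible label bias brings back the limit on under-representation.

**Theorem 3.** *Let $0<\bar\nu<1-\alpha$, and restrict to admissible instances with $\Pr(Y=1\mid A=0)=\Pr(Y=1\mid A=1)$. Some learner recovers if and only if*

$$
(1-r)\gamma(1-\kappa)+r(\alpha\gamma-\kappa)\ge0
\qquad\text{and}\qquad
r\bar\nu\le\gamma(1-\kappa). \tag{4}
$$

*If (4) fails, there is an $\epsilon>0$ such that recovery is impossible even when $\mathcal H$ consists of two fair classifiers and the better one is $\epsilon$-robust.*

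The proof is in Appendix A.3. It shows that the first inequality is necessary for every $\bar\nu>0$, whatever the value of $\alpha$. So whenever label bias is possible, equal base rates and a fair, robust optimum still do not allow $\gamma<r\delta/(1-2\delta+r\delta)$.

## 6 Approximate Recovery Outside the Recovery Region

For pure under-representation, we can measure how the guarantee degrades. We return to all admissible instances.

**Theorem 4.** *Let $\bar\nu=0$ and $B=1/\big(\gamma(1-r+r\alpha)\big)$.*

1. *The best ratio of a fair learner is $1$ if $\kappa B\le1$. Otherwise it is exactly*
$$
\frac{\kappa(B-1)}{2\sqrt{\kappa B}-1-\kappa}.
$$
2. *The best ratio of an unrestricted learner lies between $\frac12\sqrt{\kappa rB}$ and $1+\frac12\sqrt{\kappa rB}$.*

The proof is in Appendix A.4. Without a reject option we have $\kappa=1$, and the first ratio equals $(1+\sqrt B)/2$. As $\gamma\to0$, requiring a fair output costs a factor tending to $1/\sqrt r$, at every penalty $\delta$.

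## 7 Recovery from Time-Varying Under-Representation

Following [10], apply $t$ rounds of bias with possibly different parameters $\beta_{p,i}\in[\alpha,1]$ and $\beta_{n,i}\in[\gamma,1]$. We take $\nu_i=0$. The possible compositions are exactly the single-round biases with $\beta_p\in[\alpha^t,1]$, $\beta_n\in[\gamma^t,1]$ and $\nu=0$. Theorems 1 and 2 then give the following.

**Corollary 5.** *Recovery after $t$ rounds is possible if and only if $\gamma^t\big((1-r)(1-\kappa)+r\alpha^t\big)\ge r\kappa$. Fair recovery is possible if and only if $\gamma^t(1-r+r\alpha^t)\ge\kappa$.*

In particular, if $\alpha<1$, each kind of recovery lasts forever exactly when $\gamma=1$ and $r\le1-\kappa$.

## 8 Impact Statement

Like those of [1, 10], our guarantees are at the population level, and they assume that the bias depends only on the group and the label. They also assume that rejected cases can be resolved at cost $\delta$ in both groups. The gap between Theorems 1 and 2 measures a cost of not knowing the bias. It is not a recommendation to deploy unfair classifiers.

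## A Proofs

### A.1 Reduction to One Point per Group

For the upper bounds, add the constant classifiers to $\mathcal H$. This can only lower $\mathrm{OPT}$. Put

$$
p_a=\Pr(Y=1,A=a),\qquad P=p_0+p_1,\qquad \tilde p_0=\beta_p(1-\nu)p_0,\qquad f=\beta_p\nu p_0 .
$$

Admissibility gives $p_0\le rp_1/(1-r)$. The *odds* of a set are its negative mass divided by its positive mass.

Let $F_a(\tau)$ be the infimum of $\Pr(h=1,Y=0,A=a)$ over finite mixtures $h$ from $\mathcal H$ with TPR $\tau$ in group $a$. This function is convex and nonnegative on $[0,1]$, and $F_a(0)=0$. Its right derivative $n_a(\tau)$ is therefore nonnegative and nondecreasing on $(0,1)$. We have $F_a(\tau)=\int_0^\tau n_a$ for $\tau<1$, and $F_a(1)\ge\int_0^1n_a$. Put $N=n_0+n_1$.

On the unnormalized measure of survivors, TPRs are unchanged, and the curve of group $0$ becomes $\beta_nF_0(\tau)+f\tau$. Its slope $\tilde n_0=\beta_nn_0+f$ satisfies

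$$
\gamma n_0\le\tilde n_0\le n_0+f. \tag{5}
$$

The learner knows $\tilde p_0,p_1,\tilde n_0,n_1$ up to a common factor. All our rules are invariant under that scaling.

We describe a randomized decision in $\{0,1,\bot\}$ by its expected loss $u$ on a positive and $v$ on a negative. The possible pairs $(u,v)$ form the triangle with vertices $(1,0)$, $(0,1)$ and $(\delta,\delta)$.

**Lemma 6.** *Suppose the learner can choose decisions $(u_a(\tau),v_a(\tau))$, measurably in $\tau$, such that*

$$
\sum_{a}\big(u_a(\tau)p_a+v_a(\tau)n_a(\tau)\big)\le C\min\{P,N(\tau)\}\quad\text{for all }\tau\in(0,1).
$$

*Then it can output $g$ with $R(g)\le C\cdot\mathrm{OPT}+\xi$. If both groups use the same decisions, then $g$ is fair.*

*Proof.* A fair mixture with TPR $\tau$ has error at least $P(1-\tau)+\int_0^\tau N$. Hence $\mathrm{OPT}\ge\int_0^1\min\{P,N\}$.

Let $w_a^-(\tau)$ be the probability of deciding $1$, and $w_a^+(\tau)$ the probability of deciding $1$ or $\bot$. Then

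$$
u_a=\delta(1-w_a^-)+(1-\delta)(1-w_a^+),\qquad v_a=(1-\delta)w_a^-+\delta w_a^+ .
$$

Set $\zeta=\xi/3$ and $t_a^\pm=(1-\zeta)\int_0^1w_a^\pm$. Since $n_a$ is nonnegative and nondecreasing, and $0\le w_a^\pm\le1$,

$$
F_a(t_a^\pm)=\int_0^{t_a^\pm}n_a\le\int_0^1w_a^\pm n_a .
$$

Choose mixtures $h_a^\pm$ with TPR $t_a^\pm$ in group $a$ whose false positive mass there, under $\tilde D$, is within $\gamma\zeta$ of the infimum. Under $D$, that mass is at most $F_a(t_a^\pm)+\zeta$.

The hypotheses occurring in $h_a^\pm$ cut group $a$ into finitely many cells. Sort the cells by increasing biased odds. This also sorts them by true odds, because the bias acts on odds by an increasing affine map. In this order, let $g$ output $1$ on the first fraction $t_a^-$ of the positives, $\bot$ on the next $t_a^+-t_a^-$, and $0$ on everything else. It randomizes within boundary cells.

By the Neyman–Pearson lemma, the events $\{g=1\}$ and $\{g\ne0\}$ contain no more negative mass in group $a$ than $h_a^-$ and $h_a^+$ accept, respectively. So group $a$ contributes at most

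$$
p_a\big[\delta(1-t_a^-)+(1-\delta)(1-t_a^+)\big]+(1-\delta)F_a(t_a^-)+\delta F_a(t_a^+)+\zeta
\le\int_0^1(u_ap_a+v_an_a)+\zeta p_a+\zeta
$$

to $R(g)$. Summing over $a$ proves the bound. If the decisions agree across groups, then $t_0^\pm=t_1^\pm$, so $g$ is fair. ∎

**Lemma 7.** *Let $p,n,G,G',s\ge0$ satisfy:*

- *(i) $n\le s(p+G)$;*
- *(ii) for each $\sigma\in\{1,1/\kappa\}$, if $s>\sigma$ then $n+G'\ge\kappa\sigma p$.*

*Decide $1$ if $s\le1$, decide $\bot$ if $1<s\le1/\kappa$, and decide $0$ otherwise. Then $up+vn\le\min\{p+G,\ n+G'\}$.*

*Proof.* Decision $1$ costs $n$, which is at most $p+G$ by (i). Decision $0$ costs $p$, which is at most $n+G'$ by (ii).

Decision $\bot$ costs $\delta p+\delta n$. Since $\delta/\kappa=1-\delta$, condition (i) gives $\delta n\le(1-\delta)(p+G)$, and (ii) gives $\delta p\le(1-\delta)(n+G')$. These imply the two bounds. ∎

Our unrestricted learners use the cheapest decision in group $1$, at cost $\varphi=\min\{p_1,\ n_1,\ \delta(p_1+n_1)\}$. The savings are $G=p_1-\varphi\ge0$ and $G'=n_1-\varphi\ge0$. As $\delta(1+\kappa)=\kappa$,

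$$
G+\kappa G'=p_1+\kappa n_1-(1+\kappa)\varphi\ \ge\ (1-\kappa)p_1. \tag{6}
$$

If Lemma 7 applies to $(p_0,n_0,G,G')$, the total cost is at most $\varphi+\min\{p_0+G,n_0+G'\}=\min\{P,N\}$. Lemma 6 then gives recovery.

### A.2 Proofs for Section 4

**Sufficiency in Theorem 1.** Every admissible bias satisfies

$$
\gamma\tilde p_0-f-\kappa p_0=p_0\big[\beta_p(\gamma(1-\nu)-\nu)-\kappa\big]\ge p_0S. \tag{7}
$$

We also have $\gamma(1-\kappa)p_1+p_0S\ge0$. This is immediate if $S\ge0$, and otherwise follows from (2) and $p_0\le rp_1/(1-r)$. Together with (6) and (7), it gives

$$
\gamma(\tilde p_0+G)-f\ge\kappa p_0-\gamma\kappa G'.
$$

Use the index $s=\tilde n_0/\big(\gamma(\tilde p_0+G)\big)$. Condition (i) follows from (5) and $\tilde p_0\le p_0$. For (ii), suppose $s>\sigma$. Using (5) and $1\le\sigma\le1/\kappa$,

$$
n_0\ge\sigma\gamma(\tilde p_0+G)-f\ge\sigma\big(\gamma(\tilde p_0+G)-f\big)\ge\kappa\sigma p_0-G'. \qquad ∎
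$$

**Sufficiency in Theorem 2.** We have $(\gamma-\kappa)p_1+p_0S\ge0$. If $S\ge0$, this holds because $S\le\gamma-\kappa$. Otherwise it follows from (3) and the bound on $p_0$. With (7), we obtain $\gamma(\tilde p_0+p_1)-f\ge\kappa P$.

Use one decision for both groups, with index

$$
s=\frac{\tilde n_0+n_1}{\gamma(\tilde p_0+p_1)}. \tag{8}
$$

By (5), $N\le sP$. If $s\ge1$, then also $N\ge s\gamma(\tilde p_0+p_1)-f\ge\kappa sP$. So Lemma 7 applies to $(P,N,0,0)$, and Lemma 6 gives a fair learner that recovers. ∎

**A common step for the lower bounds.** Suppose two admissible instances on a finite feature space, with true distributions $D$ and $D'$, share $\tilde D$ and $\mathcal H$. Suppose a fair $h\in\mathcal H$ is the unique minimizer of $R$ under $D$, but its error under $D'$ exceeds the optimum there. As $\xi\to0$, the outputs of a recovering learner must converge to $h$ on the common support of $(X,A)$. They then violate the guarantee under $D'$. Against fair learners, it suffices that $h$ be the unique minimizer among fair reject option classifiers.

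We list masses as (positive, negative) and omit normalization. At odds $y<\kappa$, decision $1$ is the unique cheapest one, because $y<\delta(1+y)$ and $y<1$.

**Necessity in Theorem 1.** Suppose (2) fails, and let $b$ attain the minimum in $S$. Choose $y\in(0,\kappa)$ so close to $\kappa$ that

$$
(1-r)\gamma(1-y)+r\big[b(\gamma(1-\bar\nu)-\bar\nu)-y\big]<0. \tag{9}
$$

Take one feature value, let $\mathcal H$ be the two constants, and define the instances as follows.

| | Group 1 | Group 0 | Bias |
|---|---|---|---|
| $D$ | $(1-r,\ (1-r)y)$ | $(r,\ ry)$ | $(b,1,\bar\nu)$ |
| $D'$ | $(1-r,\ (1-r)y)$ | $\big(rb(1-\bar\nu),\ r(y+b\bar\nu)/\gamma\big)$ | $(1,\gamma,0)$ |

Both are admissible, and both leave the masses $\big(rb(1-\bar\nu),\ r(y+b\bar\nu)\big)$ in group $0$. Under $D$, both groups have odds $y$, so the constant $1$ uniquely minimizes $R$. Under $D'$, the total positive mass minus the total negative mass is the left side of (9) divided by $\gamma$. The constant $0$ is therefore strictly better. ∎

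*Remark.* This pair also explains why the benchmark does not reject. If any nontrivial bias is admissible, take $b=\alpha$ and $y$ near $\kappa$. The overall odds of $D'$ then exceed $\kappa$, so always rejecting beats the constant $1$. Thus no learner can match the best fair *reject option* classifier under any nontrivial uncertainty of this form.

**Necessity in Theorem 2.** Suppose (3) fails. With $b$ as before, choose $y\in(0,\kappa)$ such that

$$
y>\gamma(1-r)+rb\big(\gamma(1-\bar\nu)-\bar\nu\big).
$$

Keep the same feature space and class, and use the following instances.

| | Group 1 | Group 0 | Bias |
|---|---|---|---|
| $D$ | $(1-r,\ 0)$ | $(r,\ y)$ | $(b,1,\bar\nu)$ |
| $D'$ | $(1-r,\ 0)$ | $\big(rb(1-\bar\nu),\ (y+rb\bar\nu)/\gamma\big)$ | $(1,\gamma,0)$ |

They are admissible and have the same biased distribution. On one feature value, a fair classifier uses the same randomized decision in both groups. The overall odds of $D$ are $y$, so the constant $1$ is the unique fair minimizer of $R$. By the choice of $y$, the distribution $D'$ has more negative than positive mass. ∎

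### A.3 Proofs for Section 5

**Sufficiency in Theorem 3.** Call an instance a *candidate* if it is admissible, has equal base rates, and has the observed $\tilde D$ and $\mathcal H$. Scale each candidate so that its group $1$ masses equal those of the true instance, and mark its quantities with primes. The unnormalized measures of survivors then coincide.

The learner uses the index

$$
s=\sup_{\text{candidates}}\frac{n_0'}{p_0'+G}.
$$

It is finite by (5), and it is nondecreasing in $\tau$, hence measurable. The true instance is a candidate, so (i) holds. For (ii), suppose $s>\sigma$ and choose a candidate with $n_0'>\sigma(p_0'+G)$. We have

$$
\beta_nn_0+f=\beta_n'n_0'+f'.
$$

*Case $f\le f'$.* Here $n_0\ge\gamma n_0'$. Also $\beta_p'p_0'=\tilde p_0+f'\ge\tilde p_0+f=\beta_pp_0$, so $p_0'\ge\alpha p_0$. The first inequality in (4) and the bound on $p_0$ give $\gamma(\alpha p_0+(1-\kappa)p_1)\ge\kappa p_0$. By (6),

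$$
n_0\ge\gamma\sigma(\alpha p_0+G)\ge\sigma(\kappa p_0-\gamma\kappa G')\ge\kappa\sigma p_0-G'.
$$

*Case $f>f'$.* Let $o$ be the overall odds of group $1$. By equal base rates, the total observed negative mass in group $0$ is $\beta_nop_0+f=\beta_n'op_0'+f'$. Hence $\beta_n'p_0'>\beta_np_0$, and

$$
\frac{n_0'}{p_0'}\le\frac{\beta_nn_0+f}{\beta_np_0}\le\frac{n_0}{p_0}+\frac{\bar\nu}{\gamma}.
$$

Both $p_0$ and $p_0'$ are at most $\bar p=rp_1/(1-r)$. Since $1\le\sigma\le1/\kappa$,

$$
\frac{n_0+G'}{p_0}\ge\sigma\Big(1+\frac G{\bar p}\Big)-\frac{\bar\nu}{\gamma}+\frac{G'}{\bar p}
\ge\sigma\Big(1-\frac{\bar\nu}{\gamma}+\frac{G+\kappa G'}{\bar p}\Big).
$$

By (6) and the second inequality in (4), the last bracket is at least

$$
1-\frac{1-\kappa}{r}+\frac{(1-\kappa)(1-r)}{r}=\kappa.
$$

So (ii) holds in both cases. ∎

**Necessity of the first inequality in (4).** Suppose it fails. Choose $y<\kappa$ close to $\kappa$ and $\nu\in(0,\bar\nu]$ small, and put

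$$
z=\frac{\alpha\nu}{1-\nu},\qquad y'=\frac{(1-\nu)y/\alpha-\nu}{\gamma}.
$$

Since $y'\to\kappa/(\alpha\gamma)$ in this limit, we can ensure that $z<\kappa$ and

$$
(1-r)(y-1)+r\alpha(y'-1)>0. \tag{10}
$$

In particular, $y'>1>y$. Let $t=z/(y'-y+z)\in(0,1)$, so that $ty'=ty+(1-t)z$.

Use two feature values. In each group of each instance, $x_1$ holds a fraction $t$ of the positives and $x_2$ holds the rest.

| | Positive mass | Odds at $x_1$ | Odds at $x_2$ | Bias |
|---|---|---|---|---|
| Group 1, both instances | $1-r$ | $y$ | $z$ | none |
| Group 0 in $D$ | $(1-\nu)r$ | $y$ | $z$ | $(\alpha,1,0)$ |
| Group 0 in $D'$ | $\alpha r$ | $y'$ | $0$ | $(1,\gamma,\nu)$ |

Both instances are admissible, and the choice of $t$ gives equal base rates. In both, the survivors in group $0$ have masses $tr(1-\nu)(\alpha,y)$ at $x_1$ and $(1-t)r\alpha(1-\nu,\nu)$ at $x_2$.

Let $\mathcal H=\{1,\ \mathbb I(x=x_2)\}$. Both members are fair. All odds in $D$ are below $\kappa$, so the constant $1$ uniquely minimizes $R$. By (10), the other classifier is strictly better under $D'$.

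**Necessity of the second inequality in (4).** Suppose $r\bar\nu>\gamma(1-\kappa)$. Choose $\lambda<1$ close to $1$ and $y<\kappa$ close to $\kappa$, and put

$$
y'=\lambda\Big(y+\frac{\bar\nu}{\gamma}\Big),\qquad o=\frac{\lambda\bar\nu}{\gamma(1-\lambda)}.
$$

We can ensure that $\lambda(1-\bar\nu)\ge\alpha$, that $o>y$, and that $(1-r)y+ry'>1$. Use the following masses.

| | $x_1$ | $x_2$ | Bias |
|---|---|---|---|
| Group 1, both instances | $(1-r)(1,y)$ | $(1-r)(0,o-y)$ | none |
| Group 0 in $D$ | $\lambda r(1,y)$ | $\lambda r(0,o-y)$ | $(1,\gamma,\bar\nu)$ |
| Group 0 in $D'$ | $r(1,y')$ | $\lambda r(0,o-y)$ | $(\lambda(1-\bar\nu),\gamma,0)$ |

Both instances are admissible. Every group has overall odds $o$, since $y'+\lambda(o-y)=o$. In both, the survivors in group $0$ have masses $\lambda r(1-\bar\nu,\ \gamma y+\bar\nu)$ at $x_1$ and $\lambda r\gamma(0,o-y)$ at $x_2$.

Let $\mathcal H=\{0,\ \mathbb I(x=x_1)\}$. Both members are fair. The second uniquely minimizes $R$ under $D$. The first is strictly better under $D'$, because $(1-r)y+ry'>1$.

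In all four instances, one of the two hypotheses is strictly more accurate than the other. By continuity, it is $\epsilon$-robust for small enough $\epsilon>0$. ∎

### A.4 Proofs for Section 6

Let $\Gamma$ be the polygonal path from $(0,1)$ through $(\delta,\delta)$ to $(1,0)$. It is symmetric in $u$ and $v$, and its first segment is $u=\kappa(1-v)$. Hence $uv\le\kappa/4$ on $\Gamma$. Checking the three vertices shows that every decision satisfies

$$
u+\kappa v\ge\kappa, \tag{11}
$$

with equality on the first segment. Since $\bar\nu=0$, we have $f=0$ and $P/B\le\gamma(\tilde p_0+p_1)\le\gamma P$.

**Proof of Theorem 4, part 1.** If $\kappa B\le1$, Theorem 2 gives ratio $1$. A one-point instance with equal positive odds below $\kappa$ in both groups rules out any smaller ratio.

Now let $\kappa B>1$, and let $C>1$ be the unique solution of

$$
C+\sqrt{(C-1)(C-\kappa)}=\sqrt{\kappa B}.
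$$

Isolating the root and squaring gives the value in the theorem. We claim that

$$
Buv\le(C-u)(C-v)\quad\text{on }\Gamma. \tag{12}
$$

By symmetry, it suffices to consider $u=\kappa(1-v)>0$. With $w=(1-v)/v$, the Cauchy–Schwarz inequality gives

$$
\frac{C-u}{v}\cdot\frac{C-v}{u}
=\frac1\kappa\big(C+(C-\kappa)w\big)\Big(C+\frac{C-1}{w}\Big)
\ge\frac1\kappa\Big(C+\sqrt{(C-\kappa)(C-1)}\Big)^2=B.
$$

Equality holds at $w^2=(C-1)/(C-\kappa)\le1$. The corresponding point $(u^*,v^*)$ has $v^*\ge1/2\ge\delta$, so it lies on the first segment.

*Upper bound.* Take $s$ from (8) and put $y=s/B$. By (5), the true odds $z=N/P$ lie in $[y,By]$. If $y\ge1/C$, decide $0$, at cost $P\le C\min\{P,N\}$.

Otherwise, take the first point of $\Gamma$ with $u=(C-v)y$. It exists because $u/(C-v)$ runs continuously from $0$ to $1/C$. Then $u+vz\le Cz$, and (12) gives

$$
u+vz\le u+\frac{Buv}{C-v}\le C.
$$

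Use this decision in both groups and apply Lemma 6.

*Lower bound.* Put $y=u^*/(C-v^*)$. Then $u^*+v^*y=Cy$ and $u^*+v^*By=C$. Since $C>1$ and $u^*+v^*\le1$, we have $0<y<\kappa\le1<By$.

Use the two instances from the necessity proof of Theorem 2, with this $y$ and $b=\alpha$. Their overall odds are $y$ and $By$. For small $\xi$, a fair learner with ratio below $C$ would produce a decision satisfying

$$
u+vy<u^*+v^*y\qquad\text{and}\qquad u+vBy<u^*+v^*By.
$$

As $\kappa$ is a convex combination of $y$ and $By$, this gives $u+\kappa v<u^*+\kappa v^*=\kappa$, contradicting (11). ∎

**Proof of Theorem 4, part 2.** Put $K=\frac12\sqrt{\kappa rB}$.

*Upper bound.* Use the cheapest decision in group $1$, at cost at most $\min\{p_1,n_1\}$. Let $s=\tilde n_0/\big(\gamma(\tilde p_0+p_1)\big)$. By (5) and $p_0\le rP$,

$$
\frac{sp_0}{rB}\le n_0\le sP.
$$

In group $0$, use the point of $\Gamma$ with $u=\min\{1,\ Ks/(rB)\}$. Then $up_0\le Kn_0$, so the total cost is at most $(1+K)N$.

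If $u=1$, then $v=0$. Otherwise $vs=uv\,rB/K\le\kappa rB/(4K)=K$. In both cases $vn_0\le KP$, so the total cost is also at most $(1+K)P$. Apply Lemma 6.

*Lower bound.* Use the instances from the necessity proof of Theorem 2 once more, with $b=\alpha$ and $y=\sqrt{\kappa r/B}$. Let $(u,v)$ be the learner's decision in group $0$. The quotient $R(g)/\mathrm{OPT}$ is at least $ur/y$ under $D$, and at least $vyB$ under $D'$. By (11), either $u\ge\kappa/2$ or $v\ge1/2$. In each case, one of the two quotients is at least $K$. ∎
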